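# LOCALLY MINIMAX ADAPTIVE SAMPLING LAWS FOR CONSTRAINED SELECTION AMONG MANY EXPONENTIAL-FAMILY SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study adaptive selection of the best feasible system among $r$ simulated systems. Outputs come from known exponential families with unknown means in a compact set, the optimal value is interior, and near-ties obey a moment condition. We determine, to first order as $r\to\infty$, the local minimax decay rate of the probability of false selection per expected replication. It equals $(\sum_i 1/D_i)^{-1}$, where $D_i$ is the divergence from competitor $i$ to the feasible distributions whose objective value *equals* the optimum. A procedure with a stopping rule attains this rate, and a fixed-budget procedure attains it when polylogarithmically many systems are safely feasible and nearly optimal. No procedure improves on it throughout a neighborhood in which $O(\log^2 r)$ systems are altered. For normal outputs, the rate can exceed the optimal static rate by an arbitrarily large factor.

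## 1 INTRODUCTION

Hunter and Pasupathy (2010) derived the allocation that maximizes the decay rate of the probability of false selection under a stochastic constraint. They asked for a general closed-form law, for dependence between objective and constraint, and for several constraints. Hunter and Pasupathy (2013) and Pasupathy et al. (2014) addressed these questions, the latter by letting the number of systems grow.

These laws are optimal among *static* allocations, and they depend on the unknown distributions. A procedure that must learn the distributions faces a different problem. Even without constraints, no fixed-budget procedure matches the static rate everywhere when $r\ge3$ (Goldberger 2026; see also Degenne 2023), and tracking the static allocation can destroy exponential decay (Li and Wan 2026). Table 1 summarizes the closest work.

Table 1: Work on optimal sampling, by regime and problem type.

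| Regime | Objective only | Objective and constraints |
|---|---|---|
| Static, distributions known | Glynn and Juneja (2004) | Hunter and Pasupathy (2010, 2013); Pasupathy et al. (2014) |
| Adaptive, prescribed confidence | Garivier and Kaufmann (2016) | Lardy, Katsimerou, and Koolen (2025) |
| Adaptive, realized decay rate | Degenne (2023); Komiyama, Jang, and Honda (2025); Goldberger (2026) | Faizal and Nair (2022); this paper |

In the last row, Komiyama, Jang, and Honda (2025) locate the unconstrained minimax rate within a factor of two of the value of a game. Faizal and Nair (2022) give an exponential error bound under a constraint, with a lower bound for two systems. To our knowledge, no sharp adaptive rate has been published for constrained selection among many systems.

We obtain such a rate for exponential families, under the regularity conditions of Section 2. The resulting law has a closed form and allows several dependent constraints. It differs from the static law in two ways:

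- The arguments of the divergence are reversed.
- Infeasible systems that are *better* than the optimum obey the same formula as infeasible systems that are *worse*.

The second difference has a simple explanation. With many systems, an adaptive procedure can check its apparent winner at negligible cost. The other systems are then sampled only to avoid discarding the true best, whose objective value is exactly the optimal value. An objective value far below the optimum is therefore evidence against a system, just as one far above it is.

### 1.1 Problem Statement

A replication of system $i\le r$ is a random vector in $\mathbb R^d$ with unknown mean $\theta_i$. One coordinate $h(\theta)$ of a mean vector is the objective, and one or more other coordinates $g_l(\theta)$ are constraint values. Given thresholds $\gamma_l$, the *slack* is $s(\theta)=\min_l\{g_l(\theta)-\gamma_l\}$. We seek

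$$b=\arg\min_{i\le r}\ h(\theta_i)\quad\text{s.t.}\quad s(\theta_i)\ge0 .$$

A *configuration* is a vector $\boldsymbol\theta=(\theta_1,\dots,\theta_r)$ for which $b$ is unique and has positive slack.

A *procedure* specifies, for each $n$, an adaptive sampling rule, a stopping rule, and a selection rule. Its expected total number of replications $T_n(\boldsymbol\theta)$ must be finite for large $n$ and tend to infinity. Writing $FS$ for false selection, its *rate* is

$$\rho(\boldsymbol\theta)=\liminf_{n\to\infty}\frac{-\log P_{\boldsymbol\theta}\{FS\}}{T_n(\boldsymbol\theta)} .$$

This is the limiting slope of an efficiency curve of the kind used by Branke, Chick, and Schmidt (2007). A *fixed-budget* procedure takes exactly $n$ replications, and $\rho$ is then the usual decay rate. We let $n\to\infty$ first and then $r\to\infty$, with one procedure for each $r$. Optimality is meant in the local minimax sense made precise in Theorem 1.

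### 1.2 Organization

Section 2 gives the assumptions. Section 3 bounds the rate of every procedure. Section 4 attains the bound, compares it with the static rate, and treats problems with a known separation. Section 5 concludes.

## 2 PRELIMINARIES

**Assumption 1.** *(1) All replications are independent. Those of system $i$ follow the member with mean $\theta_i$ of a known regular, minimal natural exponential family, which may depend on $i$. (2) The means lie in a known compact convex set $\Theta$ containing a point of positive slack. (3) For some $a_0,c_0>0$, the closed $a_0$-neighborhood $\Theta^+$ of $\Theta$ lies in the mean space of every family, and on $\Theta^+$ all covariance matrices have eigenvalues in $[1/c_0,c_0]$. The thresholds and $\Theta,a_0,c_0$ do not depend on $r$.*

The coordinates of a replication may be dependent. Coordinates other than the objective and constraints may carry nuisance parameters, such as second moments.

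Let $K_i(x,\theta)$ be the Kullback–Leibler divergence from the member of family $i$ with mean $x$ to the member with mean $\theta$. As a function of $x$, it is the large deviations rate function of a system with mean $\theta$. Let $\bar X_i(t)$ be the mean of $t$ replications.

**Lemma 1.** *There are constants $C,c_1>0$, depending only on Assumption 1, such that the following hold.*

*(a) On $\Theta^+\times\Theta^+$, we have $|x-\theta|^2/(2c_0)\le K_i(x,\theta)\le c_0|x-\theta|^2/2$, and $\sqrt{K_i}$ is $C$-Lipschitz.*

*(b) $P\{\bar X_i(t)\in\Theta^+,\ tK_i(\bar X_i(t),\theta_i)\ge z\}\le Ct^de^{-z}$.*

*(c) $P\{|\bar X_i(t)-\theta_i|>a\}\le 2d\,e^{-c_1ta^2}$ for $0<a\le1$.*

*Proof.* Let $\Sigma(x)$ be the covariance matrix at mean $x$. The Hessian of $K_i$ in $x$ is $\Sigma(x)^{-1}$, and $\nabla_\theta K_i=\Sigma(\theta)^{-1}(\theta-x)$. This gives the quadratic bounds and shows that both gradients have norm at most $c_0|x-\theta|$. Hence the gradient of $\sqrt{K_i}$ is bounded off the diagonal, which proves (a).

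For (b), cover $\Theta^+$ by $O(t^d)$ balls of radius $1/t$ centered in $\Theta^+$. Suppose the event occurs and $\bar X=\bar X_i(t)$ lies in the ball centered at $x$. The likelihood ratio of $x$ to $\theta_i$ is then $\exp\{tK_i(\bar X,\theta_i)-tK_i(\bar X,x)\}\ge e^{z-c_0/2}$. Apply Markov's inequality for each ball.

For (c), an exponential tilt of size $|u|\le a_0/c_0$ keeps the mean in $\Theta^+$. On that range, each centered coordinate has log-moment generating function at most $c_0u^2/2$. Apply Chernoff's bound to each coordinate. ∎

Let $F=\{\theta\in\Theta:s(\theta)\ge0\}$, with $h(F)=[h_-,h_+]$, and let $h_*=h(\theta_b)$. For $i\ne b$ define

$$D_i=\min\{K_i(\theta_i,\theta):\theta\in F,\ h(\theta)=h_*\},\qquad W=\sum_{i\ne b}\frac1{D_i}. \tag{1}$$

The *margins* are $\Delta_b=s(\theta_b)$ and $\Delta_i=\max\{h(\theta_i)-h_*,-s(\theta_i)\}$ for $i\ne b$. They are positive, and $\Delta_{\min}$ is the smallest. Throughout,

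$$\delta=1/\log r,\qquad \beta=1/\log\log r .$$

**Definition 1.** *A sequence of configurations, one for each large $r$, is* regular *if for some constants $A\ge1$ and $p>2$,*

$$\sum_{i\le r}\Delta_i^{-p}\le Ar\qquad\text{and}\qquad h_-+1/A\le h_*\le h_+-1/A .$$

*It is* crowded *if, in addition, at least $\delta^{-4}/A$ systems have slack at least $\delta$ and objective value at most $h_*+A\delta^2$.*

The moment condition holds whenever the margins are bounded away from zero, and it also allows margins that vanish polynomially. Our procedures do not use $A$ or $p$.

Below, $c$ and $C$ are positive constants depending only on Assumption 1, $A$, and $p$. Unless stated otherwise, asymptotic notation refers to $r\to\infty$. Regularity and Hölder's inequality give, for $a>0$ and any set $U$ of systems,

$$\Delta_{\min}\ge(Ar)^{-1/p},\qquad \#\{i:\Delta_i<a\}\le Ara^p,\qquad \sum_{i\in U}\Delta_i^{-2}\le(Ar)^{2/p}|U|^{1-2/p}. \tag{2}$$

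Since $h$ and $s$ are 1-Lipschitz, for $i\neq b$ and $\eta\ge0$,

$$|\theta_i-\theta|\ge\Delta_i-\eta\quad\text{whenever }\theta\in F\text{ and } h(\theta)\le h_*+\eta. \tag{3}$$

Thus $c\Delta_i^2\le D_i\le C$. By (2), $cr\le W\le Cr$, and any $o(r)$ systems contribute $o(r)$ to $W$.

We also need to move points between objective levels. Let $y$ be at distance at least $1/(2A)$ from both ends of $[h_-,h_+]$ and inside it. Any $\theta\in F$ can be *slid* to level $y$ along the segment toward a minimizer or maximizer of $h$ on $F$, using at most the fraction $2A|h(\theta)-y|$ of that segment. With Lemma 1(a), this gives

$$\sqrt{K_i(x,\theta)}\ \ge\ \sqrt{D_i}-C|x-\theta_i|-C|h(\theta)-h_*|,\qquad x\in\Theta^+,\ \theta\in F. \tag{4}$$

## 3 A BOUND ON THE DECAY RATE OF THE PROBABILITY OF FALSE SELECTION

Let $N_i(\boldsymbol\mu)$ be the expected number of replications of system $i$ under configuration $\boldsymbol\mu$. Lemma 1 of Kaufmann, Cappé, and Garivier (2016) implies that, for every event $E$ determined at the stopping time,

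$$\sum_iN_i(\boldsymbol\mu)K_i(\mu_i,\lambda_i)\ge P_{\boldsymbol\mu}(E)\log\frac1{P_{\boldsymbol\lambda}(E)}-\log2 .$$

Suppose $\boldsymbol\mu$ and $\boldsymbol\lambda$ have different best systems, and the rate exceeds $\zeta>0$ at both. Let $E$ be the event that the best system of $\boldsymbol\mu$ is selected. Then $P_{\boldsymbol\mu}(E)\to1$, so for all large $n$,

$$\sum_iN_i(\boldsymbol\mu)K_i(\mu_i,\lambda_i)\ge\zeta\,T_n(\boldsymbol\lambda). \tag{5}$$

Under a fixed budget, one applies (5) to alternatives that each alter one system (Carpentier and Locatelli 2016; Degenne 2023). A procedure with a stopping rule can evade that argument by spending less on the alternatives. The next lemma shows that it cannot do so many times in succession. Let $\bar K$ be a common upper bound for the $K_i$ on $\Theta\times\Theta$.

**Lemma 2.** *Consider a finite rooted tree of configurations with all leaves at depth $k\ge1$. Suppose that:*

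1. *each child $\boldsymbol\lambda$ differs from its parent $\boldsymbol\mu$ in one system $j$, and siblings alter different systems;*
2. *each child's best system differs from its parent's, and each leaf's differs from the root's;*
3. *at every internal node, the sum of $1/K_j(\mu_j,\lambda_j)$ over its children is at least $V>0$.*

*Then every procedure has rate at most $(\bar KV)^{1/(k+1)}/V$ at some node. A fixed-budget procedure has rate at most $1/V$ at the root or at one of its children.*

*Proof.* Suppose the rate exceeds $\zeta>0$ at every node. Take $n$ so large that (5) holds for all pairs of nodes with different best systems. For a child $\boldsymbol\lambda$ of $\boldsymbol\mu$, (5) reads $N_j(\boldsymbol\mu)\ge\zeta T_n(\boldsymbol\lambda)/K_j(\mu_j,\lambda_j)$. Summing over the children gives

$$T_n(\boldsymbol\mu)\ge\zeta V\min_{\boldsymbol\lambda\text{ child of }\boldsymbol\mu}T_n(\boldsymbol\lambda).$$

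This step uses only $\boldsymbol\mu$ and its children, so it proves the fixed-budget claim.

In general, iteration from the root $\boldsymbol\theta$ yields a leaf $\boldsymbol\lambda$ with $T_n(\boldsymbol\theta)\ge(\zeta V)^kT_n(\boldsymbol\lambda)$. Applying (5) from that leaf back to the root gives $\bar KT_n(\boldsymbol\lambda)\ge\zeta T_n(\boldsymbol\theta)$. Hence $(\zeta V)^{k+1}\le\bar KV$. ∎

**Theorem 1.** *Under Assumption 1, fix any procedure for each $r$ and any regular sequence $\boldsymbol\theta$. There is a regular sequence $\boldsymbol\lambda$, differing from $\boldsymbol\theta$ in at most $\lceil\log^2r\rceil$ systems and in optimal value by $o(1)$, such that*

$$W(\boldsymbol\lambda)\sim W(\boldsymbol\theta)\qquad\text{and}\qquad\rho(\boldsymbol\lambda)\le\frac{1+o(1)}{W(\boldsymbol\lambda)} .$$

*If $\boldsymbol\theta$ is crowded, so is $\boldsymbol\lambda$. For fixed-budget procedures, at most one system needs to be altered.*

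*Proof.* Put $k=\lceil\delta^{-2}\rceil$. For $j\ne b$ and $1\le l\le k$, construct a point $\theta_j^{l}\in F$ as follows. Take a minimizer in (1), mix it with weight $\delta^4$ with a fixed point of positive slack, and slide the result to level $h_*-l\delta^4$. Since $s$ is concave and the total displacement is $O(\delta^2)$,

$$s(\theta_j^l)\ge c\delta^4,\qquad K_j(\theta_j,\theta_j^l)\le D_j+C\delta^2 .$$

Build a tree with root $\boldsymbol\theta$. A node at depth $l-1$ has one child for each unaltered $j\ne b$, obtained by replacing $\theta_j$ with $\theta_j^l$. System $j$ is the best system of that child. Lemma 2 applies with

$$V=\sum_{j\ne b}\frac1{D_j+C\delta^2}-\frac{k}{C\delta^2}.$$

By (2), all but $o(r)$ competitors have $\Delta_j\ge\sqrt\delta$, and hence $D_j\ge c\delta$. Therefore $V\sim W(\boldsymbol\theta)$. Also $(\bar KV)^{1/(k+1)}=\exp\{O(\log r)/k\}\to1$. So some node $\boldsymbol\lambda$ has rate at most $(1+o(1))/W(\boldsymbol\theta)$.

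It remains to check the properties of the nodes. At any node, the optimal value has decreased by at most $2\delta^2$. The margins of unaltered systems other than $b$ have not decreased. The remaining margins, at most $k+1$ of them, are at least $c\delta^4$. Thus regularity and crowding persist for large $r$, with $2A+2$ in place of $A$.

Applying (4) to both configurations shows that $\sqrt{D_j}$ changes by $O(\delta^2)$ for unaltered $j\ne b$. This is a vanishing relative change when $\Delta_j\ge\sqrt\delta$. All other systems contribute $o(r)$ to either sum, so $W(\boldsymbol\lambda)\sim W(\boldsymbol\theta)$. ∎

## 4 OPTIMAL ALLOCATION STRATEGY

We first attain the bound using a stopping rule, and then with a budget specified by the user.

### 4.1 General Allocation with a Stopping Rule

The first procedure follows the classical pattern of guessing an answer and then verifying it (Chernoff 1959; Karnin 2016). Its new feature is that the evidence required against a hypothesis depends on the hypothesized objective value.

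Its inputs are a number $\xi\in(0,1/4]$ and a weight function $w:[h_-,h_+]\times\mathbb R\to(0,\bar w]$ that is nondecreasing in each argument.

**Procedure 1.** Repeat the following round, using fresh replications in every step.

1. Take $\lceil\sqrt n\rceil$ replications of each system. Find the estimated best system $a$, its estimated objective value $\hat h_a$, and the smallest estimated margin $\hat\Delta$. Abandon the round if there is no unique estimated best system with positive estimated slack. Put $\hat\eta=\xi\min(\hat\Delta,1)$ and $x=\hat h_a+\hat\eta$.
2. Take $\lceil4\bar wn/(c_1\hat\eta^2)\rceil$ replications of $a$. Abandon the round unless their mean has slack above $\hat\eta/2$ and objective value below $x-\hat\eta/2$.
3. Sample each $i\ne a$ until the first $t$ at which $\bar X_i(t)\in\Theta^+$ and
$$tK_i(\bar X_i(t),\theta)\ge n\,w(h(\theta),x)\quad\text{for all }\theta\in F\text{ with }h(\theta)\le x .$$
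Then stop and select $a$.

A round is also abandoned once it has used $n^2$ replications.

**Lemma 3.** *For any configuration, let $\eta=\xi\min(\Delta_{\min},1)$ and*

$$u_i=\sup\left\{\frac{w(h(\theta),h_*+2\eta)}{K_i(\theta_i,\theta)}:\ \theta\in F,\ h(\theta)\le h_*+2\eta\right\},\qquad i\neq b.$$

*Then Procedure 1 satisfies*

$$\frac1{\rho}\le\frac{16\bar w/(c_1\eta^2)+\sum_{i\ne b}u_i}{w(h_*,h_*+\Delta_{\min})}. \tag{6}$$

*Proof.* In this proof the configuration is fixed and $n\to\infty$. By (3), the divergences defining $u_i$ are bounded away from zero, so $0<u_i<\infty$.

Fix $\xi'>0$ and let $t_i=\lceil(1+\xi')nu_i\rceil$. Consider the sample means of steps 1 and 2 and the means $\bar X_i(t_i)$ of step 3. If all are close enough to their expectations, then $a=b$, $\hat\eta\ge\eta/2$, $x\le h_*+2\eta$, step 2 is passed, and each system $i\ne b$ finishes step 3 by time $t_i$. By Lemma 1(c), this fails with probability $O(e^{-c'\sqrt n})$ for some $c'>0$.

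Rounds are independent and identically distributed, and each costs at most $n^2$. Hence the expected number of rounds tends to one. Letting $\xi'\downarrow0$ shows that $\limsup_n T_n/n$ is at most the numerator in (6).

Now condition on an outcome of step 1 with $a\ne b$. If $a$ is infeasible or $h(\theta_a)\ge x$, then passing step 2 has probability at most $2de^{-\bar wn}$ by Lemma 1(c).

Otherwise $x>h(\theta_a)\ge h_*+\Delta_{\min}$. System $b$ must then satisfy the inequality of step 3 at its own mean $\theta=\theta_b$ for some $t\le n^2$. By Lemma 1(b), this has probability at most

$$Cn^{2d+2}\exp\{-n\,w(h_*,h_*+\Delta_{\min})\}.$$

Multiplying the error probability of one round by the expected number of rounds gives (6). ∎

**Theorem 2.** *Under Assumption 1, run Procedure 1 with $\xi=\delta$ and $w(y,x)=e^{(y-h_+)/\beta}$. Then along every regular sequence,*

$$\rho\ge\frac{1-o(1)}{W}.$$

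*Proof.* Here $\bar w=1$, and the denominator of (6) is at least $(\log r)^{-(h_+-h_-)}$. By (2), the first term of (6) is at most $r^{2/p+o(1)}=o(r)$. The term of system $i$ is the supremum of

$$\frac{e^{(h(\theta)-h_*)/\beta}}{K_i(\theta_i,\theta)}\quad\text{over }\theta\in F\text{ with } h(\theta)\le h_*+2\eta .$$

The numerator is at most $e^{2\delta/\beta}=1+o(1)$, and the denominator is at least $c\Delta_i^2$ by (3). Hence, by (2), the systems with $\Delta_i<\beta^{1/4}$ contribute $o(r)$.

Suppose $\Delta_i\ge\beta^{1/4}$. If $h(\theta)\le h_*-\sqrt\beta$, the ratio is at most $C\beta^{-1/2}e^{-1/\sqrt\beta}$, which is below $1/D_i$ for large $r$. Otherwise $|h(\theta)-h_*|\le\sqrt\beta$, and (4) gives $K_i(\theta_i,\theta)\ge(1-C\beta^{1/4})D_i$. Summing over $i$ yields $1/\rho\le(1+o(1))W$. ∎

### 4.2 Optimal Allocation for a Specified Budget

In a crowded configuration, a small pilot sample locates $h_*$ reliably, because a large error would require many systems to deviate at once. This removes the need for a stopping rule. Put $\varepsilon=\sqrt\delta$ and $m=\lceil\delta^{-3}\rceil$.

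**Procedure 2.** Use fresh replications in each stage, and ignore any left over from rounding.

1. *Locate.* Take $\lfloor\beta n/r\rfloor$ replications of each system, and let $a$ be the estimated best feasible system. Let $y$ be the $m$th smallest estimated objective value among systems with estimated slack at least $\delta/2$. Put $B=\{\theta\in F:|h(\theta)-y|\le\delta\}$. If $y$ is undefined or $B$ is empty, put $B=F$.
2. *Screen.* After $t$ replications, the evidence against system $i$ is $t\min_{\theta\in B}K_i(\bar X_i(t),\theta)$. It is zero if $t=0$ or $\bar X_i(t)\notin\Theta^+$. Let $M=\lceil n/(\varepsilon r)\rceil$. Assign $\lfloor(1-2\beta)n\rfloor$ replications one at a time, each to a system with the least evidence among those having fewer than $M$ replications. The shortlist $L$ consists of $a$ and the systems that reach $M$.
3. *Select.* Give each system in $L$ an initial $t_0=\lceil n/(\beta r)\rceil$ replications. A system with $t$ replications has radius $\omega(t)=\sqrt{n/(\beta rt)}$. It is *eligible* if its estimated slack is at least $-\omega(t)$, and its *index* is its estimated objective value minus $\omega(t)$. Sample an eligible system of least index until this stage has used $\lfloor\beta n\rfloor$ replications. Return the estimated best feasible system in $L$.

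Ties and undefined choices are resolved arbitrarily. Stage 2 is modeled on the thresholding rule of Locatelli, Gutzeit, and Carpentier (2016). Stage 3 is a constrained version of UCB-E (Audibert, Bubeck, and Munos 2010).

**Theorem 3.** *Under Assumption 1, the fixed-budget Procedure 2 satisfies $\rho\ge(1-o(1))/W$ along every crowded sequence. For all large $r$, its rate is positive at every configuration.*

*Proof.* Take $r$ large and then $n$ large, and put $z=(1-4\beta)/W$. Regard each stage as reading from infinite independent streams, so that $\bar X_i(t)$ is defined for every $t$. Call $i\ne b$ *distant* if $\Delta_i\ge\varepsilon$, and for such $i$ set $t_i=\lceil(1+\beta)zn/D_i\rceil\ge cn/r$. Consider four events.

- $E_1$: fewer than $m$ stage-1 means have error above $\delta/2$.
- $E_2$: in stage 2, $tK_b(\bar X_b(t),\theta_b)<zn$ for all $t\le n$ with $\bar X_b(t)\in\Theta^+$.
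- $E_3$: in stage 2, fewer than $m$ distant systems have $|\bar X_i(t_i)-\theta_i|>\delta$.
- $E_4$: in stage 3, $|\bar X_i(t)-\theta_i|\le\omega(t)/4$ for all $i$ and all $t_0\le t\le n$.

By Lemma 1(b), the probability that $E_2$ fails decays in $n$ at rate at least $z$. By Lemma 1(c), independence, and union bounds, the failure probabilities of $E_1,E_3,E_4$ decay at rates at least

$$\frac{cm\delta^2\beta}{r},\qquad\frac{cm\delta^2}{r},\qquad\frac{c}{\beta r}.$$

Each exceeds $z\le C/r$ for large $r$. It therefore suffices to show that $b$ is selected when all four events occur.

*Stage 1.* Crowding supplies at least $2m$ nearly optimal systems with slack at least $\delta$, and at least $m$ of these are estimated within $\delta/2$. So $y$ is defined and $y\le h_*+\delta$. Among the $m$ systems that determine $y$, one is estimated within $\delta/2$. It is feasible, so $h_*\le y+\delta/2$. Thus $\theta_b\in B$, and $|h(\theta)-h_*|\le2\delta$ on $B$.

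*Stage 2.* The evidence against $b$ always stays below $zn$. If $i$ is distant and $|\bar X_i(t_i)-\theta_i|\le\delta$, then (4) shows that its evidence at time $t_i$ is at least $t_i(1-C\varepsilon)D_i\ge zn$.

Suppose that $b$ never reaches $M$. Then no such system $i$ is sampled more than $t_i$ times. There are at most $m+1+Ar\varepsilon^p$ other systems, so the stage uses at most

$$(1+\beta)zWn+r+(m+1+Ar\varepsilon^p)M\le(1-3\beta+o(\beta))\,n$$

replications. This contradicts its budget, so $b\in L$. Also $|L|\le\varepsilon r+1$.

*Stage 3.* System $b$ is always eligible and has index at most $h_*$. A competitor $i$ with $t\ge t_0$ replications is therefore sampled again only if $\Delta_i\le5\omega(t)/4$. By (2), the competitors together receive

$$R\le\sum_{i\in L}\left(t_0+1+\frac{2n}{\beta r\Delta_i^2}\right)\le\frac{C\varepsilon^{1-2/p}}{\beta}\,n=o(\beta)\,n$$

replications. Hence $b$ receives at least $\beta n/2$. Its final error is at most $1/(\beta\sqrt r)<\Delta_b$, so it is estimated feasible.

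At some moment the index rule samples $b$ when $b$ already has at least $16R$ replications. Let $\omega_i$ denote the radii at that moment, so that $\omega_b\le\omega_i/4$ for every competitor $i\in L$. Such a competitor is either ineligible or has index at least that of $b$. Accordingly,

$$s(\theta_i)<-\tfrac34\omega_i\qquad\text{or}\qquad h(\theta_i)-h_*\ge\tfrac34\omega_i-\tfrac54\omega_b\ge\tfrac7{16}\omega_i .$$

All later errors are at most $\omega_i/4$ for $i$ and $\omega_i/16$ for $b$. So each competitor ends up estimated infeasible or estimated worse than $b$, and $b$ is selected.

Finally, at an arbitrary configuration, $a=b$ except with exponentially small probability. Every shortlisted system receives at least $t_0$ replications, a number linear in $n$. Lemma 1(c) and a union bound over sample sizes then give a positive rate. ∎

The rate also determines the allocation.

**Corollary 1.** *Suppose fixed-budget procedures satisfy $\rho\ge(1-o(1))/W$ along every crowded sequence. Then along every such sequence,*

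$$\lim_{r\to\infty}\limsup_{n\to\infty}\sum_{i\le r}\left|\frac{N_i}{n}-\alpha_i^\circ\right|=0,\qquad\text{where }\alpha_b^\circ=0\text{ and }\alpha_i^\circ=\frac{1}{WD_i}\text{ for }i\ne b .$$

*Proof.* Every sequence of nodes from the trees in Theorem 1 is crowded. The least rate over the tree is therefore at least $(1-o(1))/W$. Apply (5) to the root and its children to get, uniformly in $j\ne b$,

$$\liminf_n\frac{N_j}n\ge\frac{1-o(1)}{W(D_j+C\delta^2)} .$$

These lower bounds are at most $\alpha_j^\circ$, and their sum tends to one. Both allocations sum to one, so the claim follows. ∎

Crowding cannot simply be dropped from Theorem 3. Take independent unit-variance normal coordinates and a sufficiently large rectangle $\Theta$. Let all systems be feasible, with half of the competitors at level $h_*+1$ and half at $h_*+2$. Suppose a fixed-budget procedure attains $1/W$ along all regular sequences. Moving one competitor just below $h_*$ and applying (5) shows that the first half needs a budget share of $4/5-o(1)$. Moving one to $h_*-1$ shows that the second half needs $4/13-o(1)$. These shares add to more than one.

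### 4.3 Comparison with the Static Allocation

We now take the setting of Hunter and Pasupathy (2010), with one constraint that is independent of the objective. Let $\Theta=[h_-,h_+]\times[g_-,g_+]$ with $g_-<\gamma<g_+$, and write $\theta_i=(h_i,g_i)$. Let all systems share the divergences $I$ for the objective and $J$ for the constraint.

Hunter and Pasupathy (2010, Theorem 1; proofs in 2013) show that the rate of a static allocation $\alpha$ is the minimum of $\alpha_bJ(\gamma,g_b)$ and, over $i\ne b$,

$$\mathbb I(h_i>h_*)\inf_x\{\alpha_bI(x,h_*)+\alpha_iI(x,h_i)\}+\mathbb I(g_i<\gamma)\,\alpha_iJ(\gamma,g_i).$$

Let $z^*$ be the largest such rate. The static score $S_i$ of Pasupathy et al. (2014) and our score $D_i$ are

$$S_i=I(h_*,h_i)\,\mathbb I(h_i>h_*)+J(\gamma,g_i)\,\mathbb I(g_i<\gamma),\qquad D_i=I(h_i,h_*)+J(g_i,\gamma)\,\mathbb I(g_i<\gamma).$$

As in their work, $1/z^*\sim\sum_{i\ne b}1/S_i$. We check this for regular sequences. Taking $x=h_*$ gives $1/z^*\ge\sum_i1/S_i$. Conversely, take $\alpha_b=\delta$ and the other $\alpha_i$ proportional to $1/S_i$. By (2), $\alpha_bJ(\gamma,g_b)\gg1/r$, and likewise $\alpha_bI(x,h_*)\gg1/r$ when $x\ge h_*+\delta\Delta_{\min}$. For smaller $x\geq h_*$, Lemma 1(a) shows that the terms of system $i$ total at least $(1-C\delta)\alpha_iS_i$.

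**Corollary 2.** *In this setting, the largest $\phi$ for which some procedure has $\liminf_r\rho/z^*\ge\phi$ along every regular sequence is*

$$\phi^*=\min\left\{\inf_{h_-\le y<h\le h_+}\frac{I(h,y)}{I(y,h)},\ \inf_{g_-\le g<\gamma}\frac{J(g,\gamma)}{J(\gamma,g)}\right\}.$$

*Moreover, $\phi^*=1$ if and only if the variance of the objective is nondecreasing in its mean on $[h_-,h_+]$ and $J(g,\gamma)\ge J(\gamma,g)$ for all $g\in[g_-,\gamma)$.*

*Proof.* Since $D_i\ge\phi^*S_i$, Theorem 2 attains $\phi^*$.

For the converse, fix a best system at an interior level $y$ and make all competitors identical. Take them either feasible with objective value $h>y$, or infeasible with mean $(y,g)$. Then $D_i/S_i$ is the corresponding ratio in the formula. The alteration in Theorem 1 changes $\sum_i1/S_i$ by $o(r)$, just as it does $W$. So no larger fraction can be guaranteed, and continuity covers $y=h_-$.

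Finally, if $v$ is the variance function of the objective, then

$$I(h,y)-I(y,h)=\int_y^h\frac{h+y-2x}{v(x)}\,dx .$$

This is nonnegative if $v$ is nondecreasing, and it is negative on any interval where $v'<0$. Since $I(h,y)/I(y,h)\to1$ as $h\downarrow y$, the last claim follows. ∎

**Example 1.** *Normal.* Let the objective and constraint of system $i$ be independent normal variables with known variances $\sigma_{h_i}^2$ and $\sigma_{g_i}^2$. The law of Corollary 1 is

$$\alpha_i^\circ\ \propto\ \left[\left(\frac{h_i-h_*}{\sigma_{h_i}}\right)^2+\left(\frac{\gamma-g_i}{\sigma_{g_i}}\right)^2\mathbb I(g_i<\gamma)\right]^{-1}.$$

This is the closed form of Hunter and Pasupathy (2010) with the indicator $\mathbb I(h_*<h_i)$ deleted.

The deletion can matter greatly. With unit variances, take a regular sequence in which all but $o(r)$ systems have mean $(h_*-1,\gamma-\nu)$, for a fixed $\nu>0$. Then

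$$z^*\sim\frac{\nu^2}{2r},\qquad\frac1W\sim\frac{1+\nu^2}{2r}.$$

Procedure 1, which does not know the means, thus beats the best static allocation by a factor of at least $1+\nu^{-2}-o(1)$. If the sequence is crowded, Procedure 2 does the same within a fixed budget.

### 4.4 Allocation Under a Known Separation

The altered configurations in Theorem 1 contain near-ties. If near-ties are excluded in advance, a stopping rule changes even the order of the rate.

**Theorem 4.** *Under Assumption 1, fix $\Delta>0$ such that $\Theta$ contains a point of slack at most $-\Delta$. Let $[y_0,y_1]$ be the range of $h$ on $\{\theta\in\Theta:s(\theta)\ge\Delta\}$, and suppose $k=\lfloor(y_1-y_0)/\Delta\rfloor\ge1$. Then*

$$\sup_{\text{procedures}}\ \inf_{\boldsymbol\theta:\ \Delta_{\min}\ge\Delta}\ \rho(\boldsymbol\theta)\ \asymp\ r^{-k/(k+1)},$$

*with constants depending only on $\Delta$ and Assumption 1. Over fixed-budget procedures, the same quantity is $O(1/r)$.*

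*Proof.* For the upper bounds, start with one system at level $y_1$ with slack at least $\Delta$, and give all others slack at most $-\Delta$. At depth $l\le k$, move any one infeasible system to level $y_1-l\Delta$ with slack at least $\Delta$. Every node has $\Delta_{\min}\ge\Delta$, and Lemma 2 applies with $V=(r-k)/\bar K$.

For the lower bound, choose $\Delta'\in(0,\Delta)$ with $(y_1-y_0)/\Delta'<k+1$. Put $q=r^{1/(k+1)}$ and $f(y)=q^{\lfloor(y-y_0)/\Delta'\rfloor}$. Run Procedure 1 with

$$w(y,x)=\min\{f(x-\Delta),q^k\},\qquad\bar w=q^k,\qquad\xi=\min\{1/4,(\Delta-\Delta')/2\}.$$

If $\Delta_{\min}\ge\Delta$, then $1\le f(h_*)\le q^k$, and the denominator of (6) is at least $f(h_*)$. Also $w(y,h_*+2\eta)\le f(h_*-\Delta')=f(h_*)/q$, so $u_i=O(f(h_*)/q)$ by (3). Hence $1/\rho=O(q^k+r/q)=O(r^{k/(k+1)})$. ∎

## 5 CONCLUDING REMARKS

For regular sequences of exponential-family problems, Theorems 1 and 2 identify $1/W$ as the first-order local minimax rate over all sampling, stopping, and selection rules. On crowded sequences, a fixed budget suffices, and any fixed-budget procedure that attains this rate on all of them must allocate asymptotically in proportion to $1/D_i$.

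The results have three limitations. First, the optimality is local and not pointwise, as Theorem 4 shows. Second, the error exponent of Procedure 1 for a given $n$ depends on the unknown optimal value, so its gain concerns realized accuracy and does not contradict lower bounds for a prescribed confidence level. Third, the procedures were designed to prove attainability, and their error terms vanish slowly in $r$.

It remains open to find the adaptive law when near-ties violate the moment condition, and to extend it beyond exponential families with compact parameter sets.
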